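# The expected waste of optimal packings for the oriented and non-oriented multidimensional bin-packing problems

Claude

*Autonomous unpublished manuscript*

We study the gap between lower bounds and the optimum when $n$ boxes with independent sides, uniform on $[0,1]$, are packed into unit cubes of fixed dimension $d$. For $d=2$, an optimal packing has expected waste $\Theta(\sqrt n)$. For $d\ge3$, its expected waste is $n^{1-\alpha_d}$ up to logarithmic factors, where $\alpha_d=4(2^d-1)/(d(3\cdot2^d-2))$. In three dimensions this is $n^{19/33}$, whereas the classical construction gives $n^{2/3}$. These results hold with or without orthogonal rotations. In the same model, the relaxation that duplicates each item in all its orientations has the right exponent, but for $d\ge3$ no choice of dual-feasible functions does.

**Keywords:** non-oriented bin-packing problem, lower bounds, dual-feasible functions, probabilistic analysis

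## 1. Introduction

In the $d$-dimensional bin-packing problem, boxes have to be placed parallel to the axes, without overlap, in as few unit cubes as possible. An instance $D$ is a list of $n$ items, each given by its sides $x\in[0,1]^d$. We write $OPT^F(D)$ for the optimum when the orientation is fixed, and $OPT^R(D)$ when the sides of each item may be permuted. The total volume of the items is the continuous bound $L_0$. The *waste* of a packing is its number of bins minus $L_0$.

Clautiaux, Jouglet and El Hayek [5] bound $OPT^R$ in two steps. They form the oriented instance $\widehat D$ that contains all $d!$ orientations of each item, which gives the relaxation
$$\widehat L=OPT^F(\widehat D)/d!.$$
They then estimate $\widehat L$, mainly by dual-feasible functions (DFF). On their random benchmarks, a gap often remains between this estimate and the best packing found. Such a gap could come from the duplication, from the DFF, or from the packing heuristic.

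In this paper we examine these three sources for the *uniform model*, in which all sides are independent and uniform on $[0,1]$. This is the continuous form of the benchmark classes I and V of [3]. It has been studied since the work of Karp, Luby and Marchetti-Spaccamela [10] in 1984. To our knowledge, the order of the optimal waste was not known for any $d\ge2$.

Throughout, $d\ge2$ is fixed, constants may depend on $d$, and $n$ is large. Let $m=2^d$ and $q=d2^{d-1}$ be the numbers of corners and edges of the cube, and put
$$\alpha_d=\frac{2(m-1)}{3q-d}=\frac{4(2^d-1)}{d(3\cdot2^d-2)}.$$

**Theorem 1.1.** *In the uniform model, let $Z$ be any of $\widehat L$, $OPT^R$ and $OPT^F$. If $d=2$, then $\mathbb E(Z-L_0)=\Theta(\sqrt n)$. If $d\ge3$, there is a constant $C$ such that*
$$\frac{n^{1-\alpha_d}}{C\log n}\le\mathbb E(Z-L_0)\le n^{1-\alpha_d}(\log n)^C.$$

| $d$ | 3 | 4 | 5 | large |
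|---|---|---|---|---|
| Exponent of [10] | $2/3$ | $3/4$ | $4/5$ | $1-1/d$ |
| Optimal exponent | $19/33$ | $31/46$ | $173/235$ | $1-(4/3+o(1))/d$ |

The exponent comes from pinwheels. The rectangles
$$a\times b,\quad (1-a)\times b',\quad a'\times(1-b),\quad (1-a')\times(1-b')$$
fit in the corners of a square whenever $(a-a')(b-b')\le0$, and leave a hole of area $|a-a'||b-b'|$. Thus a bin with waste $w$ tolerates misalignments of order $\sqrt w$. In dimension $d$, the $m$ items of a bin must satisfy $q$ equations to precision $w$, and $q-d$ others only to precision $\sqrt w$. An item finds such partners when $n^{m-1}w^{q+(q-d)/2}\approx1$, that is, when $w\approx n^{-\alpha_d}$. The main difficulty is to pack nearly all items at this threshold.

Section 2 recalls earlier results and the tools we need. Section 3 proves the lower bound, and Section 4 the upper bound. Section 5 compares the optimum with DFF bounds and with guillotine packings, and measures the effect of rotations.

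## 2. Literature review

### 2.1. Lower bounds

A function $f:[0,1]\to[0,1]$ is a DFF if $\sum x_i\le1$ implies $\sum f(x_i)\le1$. Fekete and Schepers [8] showed that the volume remains a lower bound on $OPT^F$ after a DFF is applied in each direction. Caprara *et al.* [4] optimize this choice for $d=2$. Applied to $\widehat D$, the best choice gives
$$L_{DFF}=\sup_{f_1,\dots,f_d}\frac1{d!}\sum_{x\in\widehat D}\prod_{j=1}^df_j(x_j).$$

Applying all permutations of the axes to each bin of a packing of $D$ gives a packing of $\widehat D$. This is the argument of [5, Theorem 3.1]. Hence
$$L_0\le L_{DFF}\le\widehat L\le OPT^R\le OPT^F.\tag{1}$$
To prove Theorem 1.1, it suffices to bound $\widehat L$ from below and $OPT^F$ from above. Note that $\mathbb EL_0=n/m$.

### 2.2. Average-case results

For $d=1$ the optimal expected waste is $\Theta(\sqrt n)$; see [6]. The heuristic of [10] places one item in each corner of a bin by geometric matching. Its expected waste is $O(n^{1-1/d})$ for $d\ge3$. For $d=2$, the matching theorem of Leighton and Shor [15] gives $O(\sqrt n\log^{3/4}n)$. A logarithm is natural in this approach, since matching two random planar samples has total length of order $\sqrt{n\log n}$ [1].

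Rhee and Talagrand [16] characterize $\lim OPT^F/n$ for a large class of distributions. Lazarev [14] gives a recent average-case analysis of a heuristic built by induction on the dimension. We know of no earlier lower bound of larger order than $\sqrt n$ for the optimal waste in the uniform model. Pinwheels themselves are classical, and bins of four perturbed rectangles also underlie the hardness result of [2].

### 2.3. Probabilistic tools

An event holds *with very high probability* (w.v.h.p.) if it fails with probability $O(n^{-C})$ for every $C$.

We use Bernstein's inequality in the following form. Let $X$ be a sum of independent variables in $[0,b]$, a sum of a $[0,b]$-valued function over a Poisson process, or an independent sum of both. If $M=\mathbb EX$, then
$$\Pr\big(|X-M|>\sqrt{Mbz}+bz\big)\le2e^{-z/2}.\tag{2}$$

We also need a special case of a theorem of Ehard, Glock and Joos. The codegree of two vertices is the number of hyperedges containing both.

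**Theorem 2.1** ([7, Theorem 1.2]). *Let $r\ge2$ and $\varepsilon=1/(100r^2)$, and let $\Lambda$ be large enough. Consider an $r$-uniform hypergraph with degrees at most $\Lambda$, codegrees at most $\Lambda^{1/2}$, and at most $\exp(\Lambda^{\varepsilon^2})$ hyperedges. Fix at most $\exp(\Lambda^{\varepsilon^2})$ sets $F$ of hyperedges, each of size at least $\Lambda^{3/2}$. Then some matching contains $(1\pm\Lambda^{-\varepsilon})|F|/\Lambda$ members of each $F$.*

## 3. A new lower bound

In this section we show that few sets of $m$ items can fill a bin almost completely.

Corners are indexed by $s\in\{0,1\}^d$. An item $x$ placed in corner $s$ occupies, in direction $j$, the interval $[0,x_j]$ if $s_j=0$ and $[1-x_j,1]$ if $s_j=1$. Its *tip* $t$ is its vertex opposite to $s$, so $t_j$ is $x_j$ or $1-x_j$ respectively.

Fix a small constant $\delta>0$. An item is *regular* if its sides lie in $[\delta,1-\delta]$ and $|x_i+x_j-1|\ge\delta$ for all $i,j$, including $i=j$. A random item is irregular with probability $O(\delta)$. A packed bin is *$w$-tight* if it has at most $m$ items, all regular, and unused volume at most $w$. In the next lemma, constants also depend on $\delta$.

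**Lemma 3.1.** *For small enough $w$, a $w$-tight bin has exactly $m$ items. They can be assigned to the corners so that their tips $t(s)$ have the following properties.*

1. *For each edge $e=ss'$ of direction $j$, $|t_j(s)-t_j(s')|=O(w)$. Let $v_e$ be this coordinate at the end with $s_j=0$.*
2. *For each square face, with pairs of parallel edges $e,e'$ and $f,f'$, we have $|v_e-v_{e'}|\,|v_f-v_{f'}|=O(w)$.*
3. *No two of the items are rotations of each other.*

*Proof.* The cube of side $\delta/2$ at a corner has volume greater than $w$, so some item meets its interior. Any such item contains in its interior the point at distance $3\delta/4$ from the $d$ walls of that corner, so it is unique. No regular item meets two corner cubes. This gives a bijection between items and corners.

Each item is within $O(w)$ of its $d$ walls, since the rest of its corner cube is empty. Push the items into their corners, allowing overlaps, and call the resulting boxes $B_s$. Then
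$$\Big\|\sum_s\mathbf 1_{B_s}-1\Big\|_{L^1}=O(w).\tag{3}$$

Integrate the function in (3) over the points within $\delta$ of an edge, in the maximum norm. Only two boxes meet this region, each with full cross-section. This gives property 1. Do the same for a square face. Up to $O(w)$, the four cross-sections have total area
$$v_ev_f+(1-v_e)v_{f'}+v_{e'}(1-v_f)+(1-v_{e'})(1-v_{f'})=1+(v_e-v_{e'})(v_f-v_{f'}).$$
This gives property 2.

Property 3 is a form of Keller's lemma on cube tilings [11]. If it failed for arbitrarily small $w$, compactness would give regular corner boxes with $\sum_s\mathbf 1_{B_s}=1$ almost everywhere, two of which, $B_s$ and $B_{s'}$, are rotations of each other. By regularity, $t_j(s)\ne t_j(s')$ whenever $s_j\ne s'_j$.

The functions $1$ and $\mathbf 1_{[0,t]}$, for $0<t<1$, are linearly independent. We can therefore choose a linear form $\psi_j$ on their span, with $\psi_j(1)=1$ and $\psi_j(\mathbf 1_{[0,t]})\in\{0,1\}$, that takes the value $1$ on the $j$th intervals of both boxes. Applying $\psi_1\otimes\dots\otimes\psi_d$ to the tiling identity gives at least $2$ on the left and $1$ on the right, a contradiction. □

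**Lemma 3.2.** *For $w\le1/2$, the set of $v\in[0,1]^q$ satisfying $|v_e-v_{e'}||v_f-v_{f'}|\le w$ on every square face has volume $O(w^{(q-d)/2}\log^q(1/w))$.*

*Proof.* Let $\Gamma_j$ be the graph whose vertices are the edges of direction $j$, two being joined if they lie on a common square face. Give the link $ee'$ the length $|v_e-v_{e'}|$. There are $d(d-1)m/8$ square faces, so the product of all lengths in all the $\Gamma_j$ is at most $w^{d(d-1)m/8}$.

Each $\Gamma_j$ is the graph of a $(d-1)$-cube. By symmetry, a uniform spanning tree contains each link with probability $(m/2-1)/((d-1)m/4)$. Averaging the logarithms of the lengths, we find spanning trees of $\Gamma_1,\dots,\Gamma_d$ whose $q-d$ lengths have product at most $z=w^{(q-d)/2}$.

There are boundedly many choices of trees. For each choice, the differences along the links, together with one root value per tree, form a system of coordinates with Jacobian $\pm1$. The set of points of $[-1,1]^{q-d}$ whose product has absolute value at most $z$ has volume $O(z\log^q(1/z))$. □

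**Theorem 3.1.** *In the uniform model, $\mathbb E(\widehat L-L_0)=\Omega(n^{1-\alpha_d}/\log n+\sqrt n)$.*

*Proof.* Put $w=n^{-\alpha_d}/\log n$ and take an optimal packing of $\widehat D$. By property 3, the items of a $w$-tight bin come from $m$ distinct items of $D$. For fixed distinct items, orientations and corners, the tips are independent and uniform. Property 1 costs a factor $O(w^q)$ in probability, and Lemma 3.2 accounts for property 2. So the expected number of $w$-tight bins is
$$O\big(n^mw^{q+(q-d)/2}\log^qn\big)=o(n).$$

The expected number of bins is at least $d!\,n/m$. At most $d!\,n/(m+1)$ bins have more than $m$ items, and on average $O(\delta n)$ bins contain an irregular item. For small enough $\delta$, this leaves $\Omega(n)$ other bins on average. Each has unused volume greater than $w$, which gives the first term.

For the second term, let $X$ count the items of $D$ with all sides greater than $1/2$. Then $\widehat L-L_0\ge\max(X-L_0,0)$. The variable $X-L_0$ is a sum of $n$ independent copies of a bounded, centred, nonconstant variable. By the central limit theorem, its positive part has mean $\Omega(\sqrt n)$. □

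## 4. A matching upper bound

We now construct oriented packings.

**Theorem 4.1.** *In the uniform model, $\mathbb E\,OPT^F\le n/4+O(\sqrt n)$ for $d=2$. For $d\ge3$, there is a constant $C$ such that $\mathbb E\,OPT^F\le n/m+n^{1-\alpha_d}(\log n)^C$.*

The construction has logarithmically many rounds, in the spirit of iterative absorption [9]. Each round packs almost all of a fresh group of items and of the leftovers of earlier rounds. From one round to the next, the group is halved and the permitted waste per bin is doubled. The last group follows a fractional packing that corrects the accumulated fluctuations.

### 4.1. Templates

Let $w\le\Delta\le1$ be powers of $1/2$. A *cell* is a cube of the grid of mesh $\Delta$ in $[0,1]^d$. Cutting a cell into $\ell=\Delta/w$ equal layers, in any one direction, gives its *$(\Delta,w)$-slabs*. We ignore sets of measure zero.

Define the skew-symmetric matrix $H$ by $H_{ji}=\operatorname{sign}(i-j)2^{i+j}$, and put $o(s)=H(2s-\mathbf 1)$. Note that $o_j(s)$ does not depend on $s_j$. A *template* is a family of $m$ cells
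$$Q_s=\Delta\big(a+o(s)+[0,1]^d\big),\qquad a\in\mathbb Z^d,$$
all contained in the unit cube.

If $ss'$ is an edge of direction $j$, then $Q_s$ and $Q_{s'}$ have the same $j$th projection. Divide it into $\ell$ intervals of length $w$, numbered from $1$ to $\ell$. An item in corner $s$ with tip in $Q_s$ then has a *value* on each of the $d$ edges at $s$. These values form its *type*. A family of $m$ such items, one per corner, is *consistent* if the two items on every edge have the same value there.

**Lemma 4.1.** *A consistent family fits in one bin once all its items, except possibly one, are shortened by $w$ in every direction. Items that get a negative side are omitted.*

*Proof.* Two items in adjacent corners overlap by at most $w$ in the direction of their edge, and at least one of them is shortened.

Suppose that $z=s'-s$ has at least two nonzero coordinates. Whenever $z_j\ne0$, the number $z_j(Hz)_j$ is a nonempty signed sum of distinct powers of two, so it is nonzero. These numbers sum to $z^THz=0$, so one of them is positive. Exchanging $s$ and $s'$ if necessary, we obtain $j$ with $s_j=0$, $s'_j=1$ and $o_j(s')\ge o_j(s)+1$. Then $t_j(s)\le t_j(s')$, and the two items are disjoint. □

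The sign condition in this proof is the one familiar from P-matrices and orientations of the cube [17].

An item in corner $s$ is *covered* if its tip lies in the cell $Q_s$ of some template. That template is then unique. With $c_j=\sum_i|H_{ji}|$, an item is covered exactly when
$$(c_j+o_j(s))\Delta\le t_j\le1-(c_j-o_j(s))\Delta\quad\text{for all }j.\tag{4}$$
Let $u_\Delta(y)$ be the fraction of the corners in which an item with sides $y$ is covered. Put $c=\max_jc_j$ and $W=[0,2c\Delta]\cup[1-2c\Delta,1]$. Condition (4) holds automatically in each direction with $y_j\notin W$.

### 4.2. Fractional packings

A *fractional packing* of a density $\lambda$ on $[0,1]^d$ is a finite measure on packed bins, each with at most $m$ items, under which the items have total measure $\lambda(y)\,dy$. Its *excess* is its total mass minus $\frac1m\int\lambda$. Excesses add when fractional packings are added.

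Using one bin per item gives excess at most $\int\lambda$. If $\lambda$ is *symmetric*, meaning invariant under every reflection $y_j\mapsto1-y_j$, it has a packing of excess zero. Indeed, choose a point with density $\lambda/m$, and cut the bin by the $d$ coordinate hyperplanes through that point.

**Lemma 4.2.**

1. *The density $1-u_\Delta$ has a fractional packing of excess $O(\Delta^2)$.*
2. *If $|h|\le b$ and $h$ has integral zero on every $(\Delta,w)$-slab, then $(m^2+1)b+h$ has a fractional packing of excess $O(b(w+\Delta^2))$.*

*Proof.* Both claims are trivial if $4c\Delta\ge1$. Otherwise, call a cell *exceptional* if at least two of its projections lie in $W$. The exceptional cells form a symmetric set of volume $O(\Delta^2)$.

Outside this set, $u_\Delta$ is symmetric. Indeed, only one direction $j$ matters in (4), its bounds do not depend on $s_j$, and changing $s_j$ reflects $t_j$. Using one bin per item on the exceptional cells proves claim 1.

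The items with sides in a given non-exceptional cell are all covered in some common corner. This is clear if no projection of the cell lies in $W$. If the $j$th does, choose the $s_i$ with $i\ne j$ so that $o_j(s)=-c_j$, and then $s_j$ so that $t_j\le2c\Delta$. Assign such a corner to each non-exceptional cell. Write $h=h_*+\sum_sh_s$, where $h_s$ is the restriction of $h$ to the cells assigned to $s$, and $h_*$ is its restriction to the exceptional cells. As above, $b+h_*$ can be packed with excess $O(b\Delta^2)$.

It remains to pack $mb+h_s$ for each $s$. In every template, take a mass $b\Delta^d$ of consistent families, as follows. The item in corner $s$ is drawn with density proportional to $b+h_s$ among the items with tip in $Q_s$. The values of the edges not at $s$ are independent and uniform. The other tips are uniform given their types.

Since the slab integrals vanish, the value of each edge at $s$ is uniform. Any other corner $s'$ meets at most one such edge, so its tip is uniform in $Q_{s'}$. The total density of the items is thus $mbu_\Delta+h_s$.

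Now shorten the items outside corner $s$ by $w$, so that Lemma 4.1 applies. For each $s'\ne s$, this translates by $-w\mathbf 1$ a density equal to $b$ on a box. Delete the items that leave this box, and pack the missing part of the box with one item per bin. The density is restored at a cost of $O(bw)$ bins. Adding $mb(1-u_\Delta)$ by claim 1 completes the proof. □

To use a fractional packing, we sample bins from it as a Poisson process. We regard their boxes as *places*, each able to receive an item that is no larger in any direction. The next lemma is a standard dyadic matching estimate (compare [1, 10]).

**Lemma 4.3.** *Suppose that $\lambda(y)\le A\prod_j\rho_j(y_j)$, where $A\ge2$ and the $\rho_j$ are positive probability densities. Let the items form a Poisson process of density $\lambda$. Let the places have mean density $\lambda$, and come from finitely many independent random bins and an independent Poisson process of bins, with at most $m$ places per bin. Then the items can be assigned to distinct places, except for $O(A^{1-1/d}\log^2A)$ items on average.*

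*Proof.* After an increasing change of each coordinate, we may assume $\lambda\le A$. By Hall's theorem, the number of unassigned items is at most the largest surplus of items over places in an upward closed set $U$.

Let $k_0$ be the largest integer with $2^{k_0d}\le A$. By (2), except with probability $A^{-2}$, every dyadic cube of level $k\le k_0$ has both counts within $O(\sqrt{A2^{-kd}}\log A)$ of their common mean.

Each diagonal of cubes in direction $\mathbf 1$ contains at most one cube meeting both $U$ and its complement. So there are $O(2^{k(d-1)})$ such cubes of level $k$. Hence $U$ is a disjoint union of $O(2^{k(d-1)})$ cubes of each level $k\le k_0$, and of parts of $O(2^{k_0(d-1)})$ cubes of level $k_0$. Each level contributes $O(A^{1-1/d}\log A)$ to the surplus, and so do the partial cubes. The exceptional event contributes $O(1)$ to the expectation, by the Cauchy–Schwarz inequality. □

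### 4.3. One round in one template

Fix a template. Let $U$ be the uniform probability on the vectors $v\in\{1,\dots,\ell\}^q$ of edge values. Write $v_s$ for the type that $v$ induces at $s$, and $U_s$ for the uniform probability on the types at $s$. A family of measures on types, one per corner, is *balanced* if the two ends of every edge induce the same measure on the values of that edge.

Put $\theta=1/(7q)$. Let $N>0$, and let $R_s$ be a finite family of *old* items in corner $s$, viewed as a counting measure on types.

**Lemma 4.4.** *Suppose that, for each $s$, every slab of $Q_s$ contains at most $2\theta N/\ell$ tips of $R_s$. Suppose also that the measures*
$$R_s+N(1-\xi_s)U_s\tag{5}$$
*are balanced, for some functions $\xi_s$ with $|\xi_s|\le\theta$. Give each old item its own bin, with its values on its $d$ edges and independent uniform values on the others. Then one can add a measure $NpU$ of bins without old items, where $0\le p(v)\le2$, so that the vacant places in each corner $s$ have mean type measure $N(1-\xi_s)U_s$.*

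*Proof.* Let $F_s$ be the density of (5) with respect to $NU_s$. By balance, both ends of an edge $e$ have the same marginal density $F_e$, and all the $F_s$ have the same mean $\bar F$. Both $F_e$ and $\bar F$ are within $3\theta$ of $1$. Define
$$p(v)=\sum_s(1-\xi_s(v_s))-\sum_eF_e(v_e)+(q-m+1)\bar F.$$
Then $|p-1|\le7q\theta=1$. All the bins together have density
$$\sum_sF_s(v_s)-\sum_eF_e(v_e)+(q-m+1)\bar F$$
with respect to $NU$. Average this expression with $v_s$ fixed. The terms of the neighbours of $s$ cancel those of the edges at $s$. The constants sum to
$$\big((m-1-d)-(q-d)+(q-m+1)\big)\bar F=0.$$
So the marginal at $s$ is (5), and removing $R_s$ gives the claim. □

We now realize these bins with actual items. Put
$$\tau=\frac{m-1}q,\qquad\beta=2(100m^2)^2,\qquad\gamma=2\beta+3m+6,\qquad\kappa=(\log n)^\beta.$$
The old items are *$(N,\ell)$-spread* if, for each corner and each $0\le j\le d$, at most $\theta N/\ell^j+\kappa$ of the items in that corner have any prescribed values on any $j$ of its edges. When $N/\ell\ge\kappa/\theta$, this implies the slab hypothesis of Lemma 4.4.

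**Lemma 4.5.** *Suppose that $2\le\ell\le N\le n$, that $N/\ell\ge\kappa/\theta$, and that*
$$\sigma:=\ell^{1/\tau}/N\le(\log n)^{-\gamma}.$$
*Suppose that the old items are $(N,\ell)$-spread, and that (5) is balanced with $|\xi_s|\le1/\log n$. Add in each corner an independent Poisson family of fresh items with mean measure $NU_s$.*

*Then, w.v.h.p., one can remove disjoint consistent families, each with at most one old item, so that the remaining items are $(N/2,\ell/2)$-spread for the mesh $2w$.*

*Proof.* Give a consistent family with values $v$ the weight $\varphi(v)=\ell^q/N^{m-1}$ if it has exactly one old item, and $\varphi(v)=p(v)\ell^q/N^{m-1}$ if it has none. The *load* of a set of items is the total weight of the families containing it. Since $dm=2q$, the expected weights are exactly the masses of the bins in Lemma 4.4. Hence an old item has expected load $1$, and a fresh item of type $y$ in corner $s$ has expected load $1-\xi_s(y)$.

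*Concentration of the loads.* We use an induction of the kind introduced by Kim and Vu [13]. Fix the corner of the old item, if there is one, and consider the sums
$$\sum_v\varphi(v)\prod_s\nu_s(v_s).\tag{6}$$
In the old corner, $\nu_s$ is $R_s$ or a unit mass. In any other corner, it is a unit mass, the mean $NU_s$, or the fresh sample. A corner with a unit mass is *pinned*. There are polynomially many sums (6).

Let $S$ be a set of at least two corners, spanning $e(S)$ edges. A uniform spanning tree of the cube contains each edge with probability $\tau$, and has at most $|S|-1$ edges within $S$. So $\tau e(S)\le|S|-1$, and
$$\ell^{e(S)}/N^{|S|-1}\le\sigma.\tag{7}$$

Suppose that $S$ is the pinned set and that no sample occurs in (6). If all other corners carry their mean, counting the free values bounds (6) by $2\ell^{e(S)}/N^{|S|-1}\le2\sigma$. If instead a corner $s$ with $j$ neighbours in $S$ carries $R_s$, the spread condition bounds (6) by
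$$\Big(\frac{\theta N}{\ell^j}+\kappa\Big)\frac{\ell^{e(S)+j}}{N^{|S|}}\le2\kappa\sigma,$$
where we applied (7) to $S$ and to $S\cup\{s\}$.

We claim that, w.v.h.p., the sums with $k$ samples satisfy two bounds:

- with at least two pinned corners, the sum is at most $b_k=2\kappa\sigma\log^{3k}n$;
- with one pinned corner, it is within $k/\log n$ of its expectation, which is at most $2$.

Note that $b_m\le\kappa^{-1}\log^{-5}n$. The case $k=0$ is done. For $k\ge1$, condition on all samples but one. The sum is linear in the remaining Poisson sample. Its coefficients are sums with one more pinned corner and $k-1$ samples, so they are at most $b_{k-1}$. Its conditional mean is also a sum with $k-1$ samples. Inequality (2) with $z=\log^2n$ now gives both bounds.

Thus every item has load $1+o(1)$, every pair has load at most $1/\kappa$, and $\varphi\le1/\kappa$.

*Choice of the families.* Keep each family independently with probability $\kappa\varphi$. By (2), w.v.h.p. the resulting $m$-uniform hypergraph has degrees $(1+o(1))\kappa$, codegrees $O(\log^2n)$, and polynomially many hyperedges.

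Consider the sets $X$ formed by the old and fresh items of one corner that have prescribed values, for the mesh $2w$, on $j$ given edges. By the spread condition and (2), w.v.h.p. each has size $O(N/\ell^j+\kappa)$. Those of size less than $\kappa$ already satisfy the required bound. For each of the others, let $F$ be the set of the $(1+o(1))\kappa|X|$ hyperedges meeting $X$.

By the choice of $\beta$, Theorem 2.1 applies to these sets, with $\Lambda$ the maximum degree. Its matching leaves $o(|X|)$ items of each $X$. This is at most $\theta(N/2)/(\ell/2)^j+\kappa$. □

### 4.4. Proof of Theorem 4.1

*Parameters.* Let $\alpha=\alpha_d$ for $d\ge3$, and $\alpha=11/20$ for $d=2$. Then
$$\frac1d<\alpha\le\alpha_d=\frac2{d+1/\tau},\qquad\alpha<\frac{2d}{d^2+2d-1}<\frac2{d+1}.\tag{8}$$
The first inequality on the right reads $11/20<4/7$ for $d=2$, and $14/33<3/7$ for $d=3$. For $d\ge4$ it follows from $\alpha_d<4/(3d)$.

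Let $\Delta$ be the smallest power of $1/2$ that is at least $n^{-\alpha/2}(\log n)^\gamma$, and put $T=n\Delta^2$. It suffices to prove
$$\mathbb E\,OPT^F\le n/m+O(T\log^2n+\sqrt n).\tag{9}$$
Define
$$w_i=2^i\Delta^2,\qquad\ell_i=\Delta/w_i,\qquad N_i=2^{-i-1}n\Delta^d/m.$$
Let $K$ be the least integer with $2^{-K}nw_K^d\ge1$, and put $g=2^{-K}n$. Then $1\le K=O(\log n)$, $gw_K=T$, and $w_K=\Theta(T^{-1/(d-1)})$. By (8), there is $\eta>0$ such that
$$g^{1-1/d}\le T,\qquad w_K\le\Delta,\qquad\sqrt{nw_K\Delta^{1-d}}\le n^{-\eta}T.\tag{10}$$
Decreasing $\eta$ if necessary, we also have, for $0\le i\le K$,
$$\frac{N_i}{\ell_i}=\frac{T\Delta^{d-1}}{2m}\ge n^\eta,\qquad\frac{\ell_i^{1/\tau}}{N_i}\le\frac{2m}{n\Delta^{d+1/\tau}}\le(\log n)^{-\gamma}.$$

*Preparation of the items.* Adding one item changes the optimum by at most one. At a cost of $O(\sqrt n)$, we may therefore assume that the items form a Poisson process of density $n$. Split it into independent groups $G_0,\dots,G_K$, of densities $2^{-i-1}n$ for $i<K$, and $g$ for $i=K$.

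Lengthen every item of $G_i$ by $w_i$ in every direction. Items that no longer fit in the cube get their own bins, at an expected cost of $O(T)$ per group. Add dummy items, with some side less than $w_i$, so that $G_i$ is again a Poisson process of the same density on $[0,1]^d$. From now on, sides and tips refer to the lengthened items. At the end we restore the true sides and drop the dummies.

Assign a uniform random corner to each item of $G_0,\dots,G_{K-1}$. The uncovered items form a Poisson process of density $\lambda=(n-g)(1-u_\Delta)$. By Lemma 4.2, this density has a fractional packing of excess $O(T)$. It vanishes unless some $y_j\in W$, so Lemma 4.3 applies with $\rho_j=\frac12+\mathbf 1_W/(2|W|)$ and $A=O(n\Delta)=O(g)$. These items are thus packed in $\frac1m\int\lambda+O(T\log^2n)$ bins on average.

*A projection.* For a signed measure $\mu$, define the function $P_{\Delta,w}\mu$ as follows. Its value at a point is the sum of the mean densities of $\mu$ on the $d$ slabs containing the point, minus $d-1$ times the mean density on its cell. This function has the same integral as $\mu$ on every slab. It is constant on the cubes of the grid of mesh $w$, and is bounded by $2d$ times the largest absolute mean density on a slab. The operation commutes with the reflections.

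*The rounds.* In round $i=0,\dots,K-1$, we apply Lemma 4.5 in every template, with $N_i$ and $\ell_i$. The fresh items are the covered items of $G_i$. The old items are the covered items of earlier groups that are still unpacked. By Lemma 4.1, each removed family fits in a bin once the true sides are restored.

The spread condition holds by induction. To check balance, let $\mu_s^i$ be the counting measure of the covered tips of $G_0,\dots,G_{i-1}$ in corner $s$, minus its mean. In each template, define $\xi_s$ by
$$N_i\xi_sU_s=P_{\Delta,w_i}\mu_s^i,$$
as measures on types. By (2) and (10), w.v.h.p. the absolute value of $\mu_s^i$ on each slab is
$$O\big(\sqrt{nw_i\Delta^{d-1}}\log n\big)=O\big(n^{-\eta}(N_i/\ell_i)\log n\big).$$
Hence $|\xi_s|\le1/\log n$.

Fix an edge at $s$ and one of its values. The number of old items in corner $s$ with this value is the number received so far, minus the number of earlier bins of the template with this value. In (5), the term $\xi_s$ replaces the number received by its mean. The result is the same at both ends of the edge, so (5) is balanced.

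All rounds therefore succeed w.v.h.p. The same verification shows that the final old items satisfy the hypotheses of Lemma 4.4 with $N_K$ and $\ell_K$.

*The last group.* Condition on the rounds, which do not involve $G_K$. Apply Lemma 4.4 in every template, and give each vacant place a uniform tip of its type. Let $\mu$ be the counting measure of the side vectors of all covered items of $G_0,\dots,G_{K-1}$, minus its mean. The vacant places have mean density
$$\tfrac g2u_\Delta-P_{\Delta,w_K}\mu.\tag{11}$$
We complete this density to the constant $g$.

Put $\Delta_k=2^k\Delta$ for $0\le k\le k^*$, where $\Delta_{k^*}=1$. Put also
$$\omega_k=\max(w_K,\Delta_k^2),\qquad P_k=P_{\Delta_k,\omega_k}.$$
Let $M_k$ be the largest absolute mean density of $\mu$ on a $(\Delta_k,\omega_k)$-slab. Each slab of level $k$ is a union of slabs of level $k-1$. Consequently $M_k\le M_{k-1}$, and
$$h_k=P_{k-1}\mu-P_k\mu$$
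has integral zero on each slab of level $k$. Moreover $|h_k|\le4dM_{k-1}$, and $P_{k^*}\mu$ is a constant of absolute value at most $M_0$. The difference between $g$ and (11) is
$$\tfrac g2(1-u_\Delta)+\Big(\tfrac g2+P_{k^*}\mu\Big)+\sum_{k=1}^{k^*}h_k.\tag{12}$$

By (2) and (10), w.v.h.p. $M_0=O(n^{-\eta}g\log n)$. The constant in parentheses in (12) can then supply the background $(m^2+1)4dM_{k-1}$ that Lemma 4.2 requires for each $h_k$. What remains of it is a positive constant, which is symmetric. Since $\omega_k\le4\omega_{k-1}$, the density (12) has a fractional packing of excess
$$O\Big(T+\sum_kM_k\omega_k\Big).$$

A slab of level $k$ has volume $V_k=\omega_k\Delta_k^{d-1}\ge\Delta_k^{d+1}$. There are at most $d/V_k$ such slabs, and $nV_k\ge n^\eta$. Applying (2) and integrating the tail gives
$$\mathbb E(M_k\omega_k)=O\Big(\sqrt{n\,\omega_k\Delta_k^{1-d}\log(2/\Delta_k)}\Big).$$
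If $d\ge3$ or $\omega_k=w_K$, then $\omega_k\Delta_k^{1-d}\le w_K\Delta^{1-d}$. By (10), these terms sum to $o(T)$. The remaining terms occur only for $d=2$. They are $O(\sqrt{n\Delta_k\log(2/\Delta_k)})$, and they sum to $O(\sqrt n)$.

Sample the bins of Lemma 4.4 and those of the packing of (12). Their places have mean density exactly $g$. By Lemma 4.3 and (10), they receive all of $G_K$ except $O(T\log^2n)$ items on average, which get their own bins. The true sides of the items of $G_K$ are shorter by $w_K$, so the bins of Lemma 4.4 are feasible by Lemma 4.1.

*Counting the bins.* Let $X$ be the number of covered items of $G_0,\dots,G_{K-1}$. Every bin from the rounds or from Lemma 4.4 has exactly $m$ items or places. These bins and those of (12) therefore number $(X+g)/m$, plus the excess of (12), in conditional expectation. Since
$$\mathbb EX+g+\int\lambda=n,$$
the estimates above give (9). If any of the events holding w.v.h.p. fails, we use one bin per item, which adds $o(1)$ to the expectation. □

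Theorems 3.1 and 4.1, together with (1), prove Theorem 1.1.

## 5. Comparison results

All statements in this section concern the uniform model. We first show that, for $d\ge3$, the scheme of [5] loses the exponent at the DFF step, even if the functions are chosen after seeing the instance.

**Proposition 5.1.** *We have $\mathbb E(L_{DFF}-L_0)=O(\sqrt n)$. Hence, for $d\ge3$, both $\mathbb E(\widehat L-L_{DFF})$ and $\mathbb E(OPT^R-L_{DFF})$ equal $n^{1-\alpha_d}$ up to logarithmic factors.*

*Proof.* Replacing $f(x)$ by $\sup_{y\le x}f(y)$ preserves dual feasibility, so we may assume that the DFF are nondecreasing. Since $f(x)+f(1-x)\le1$, each has integral at most $1/2$. Writing $f=\int_0^1\mathbf 1_{f>z}\,dz$ shows that $\prod_jf_j(x_j)$ is an average of indicators of boxes. Thus
$$L_{DFF}\le\frac nm+\sup_B\big||D\cap B|-n\operatorname{vol}B\big|,$$
where $B$ ranges over the axis-parallel boxes. By Kiefer's inequality [12], this supremum has mean $O(\sqrt n)$. The second claim follows from Theorem 1.1, since $\alpha_d<1/2$ for $d\ge3$. □

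A packing is *guillotine* if the items of each bin can be separated by successive axis-parallel cuts, each crossing the whole current piece. Such packings cannot improve on the classical exponent.

**Proposition 5.2.** *With or without rotations, the best guillotine packing has expected waste $\Omega(n^{1-1/d})$ and $O(n^{1-1/d}\log^2n)$.*

*Proof.* For the upper bound, pass to a Poisson process and apply Lemma 4.3 to the packing of excess zero of the constant density $n$.

For the lower bound, consider a $w$-tight guillotine bin and a minimal piece containing at least two items. It contains exactly two, separated in some direction $j$. In every other direction, their sides are within $O(w)$ of the side of the piece. By regularity, their corners can differ only in direction $j$. By Lemma 3.1, their $j$th sides sum to $1+O(w)$.

Even allowing rotations, the expected number of such pairs in $D$ is $O(n^2w^d)$. Take $w=\varepsilon n^{-1/d}$ for a small constant $\varepsilon$, and count the bins as in Theorem 3.1. On average, $\Omega(n)$ of them have unused volume greater than $w$. □

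Rotations do not change the exponent of the waste. In two dimensions they nevertheless save a constant fraction of it.

**Proposition 5.3.** *For $d=2$, $\mathbb E(OPT^F-OPT^R)=\Theta(\sqrt n)$.*

*Proof.* The upper bound follows from Theorem 1.1. For the lower bound, note that $OPT^F\ge Y$, where $Y$ is the total height of the items wider than $1/2$. We have $\mathbb EY=n/4$.

Condition on the unordered pairs of sides, which determine $OPT^R$. By Theorem 1.1 and the inequalities of Markov and Chebyshev, there is a constant $C$ such that, with probability at least $1/2$, three bounds hold: $OPT^R\le n/4+C\sqrt n$, the conditional mean of $Y$ is at least $n/4-C\sqrt n$, and its conditional variance is at least $n/C$.

The orientations are conditionally independent, and each term of $Y$ is bounded. By the central limit theorem, $Y\ge OPT^R+\sqrt n$ with probability bounded away from zero. □

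## 6. Concluding remarks

In the uniform model, duplicating the items in all orientations preserves the exponent of the optimal waste. From dimension three on, DFF bounds and guillotine packings both miss it. For $d=3$, up to logarithmic factors, the best DFF bound exceeds the volume by at most $n^{1/2}$, the optimum by $n^{19/33}$, and the best guillotine packing by $n^{2/3}$.

The logarithmic factors for $d\ge3$ remain open. Our upper bound is an asymptotic existence result with large constants, and it does not provide a heuristic for instances of benchmark size. The proofs also rely on continuous sides, so they do not describe integer sides in a bin of fixed size.
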